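# Stochastic Secant Methods for Locally Self-Concordant Expected Values: Statistical Efficiency without Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors in an additive term, how many stochastic subgradients are needed to minimize an expected value of convex losses in $n$ variables. We assume that the expected loss is standard self-concordant near its minimizer, and that the subgradient covariance there is at most $s^2$ times the Hessian. The individual losses may be nonsmooth, and only second moments are required. For every fixed $\alpha>0$, a stochastic secant method reaches expected accuracy $\epsilon$, outside an event of prescribed small probability, with
$$(1+\alpha)\frac{\sigma^2}{2\epsilon}+\widetilde O\big(n(1+s^2)\big)$$
samples. Here $\sigma^2$ bounds the trace of the covariance relative to the Hessian. Each sample is used for one subgradient. Known bounds on the condition number and the initial distance enter only through logarithms. We prove that both terms are necessary. The results count samples, not arithmetic operations.

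## 1. Introduction

We consider the problem
$$\min_x F(x)=\mathbb E_\xi f(x,\xi), \tag{1}$$
where every loss $f(\cdot,\xi)$ is convex and independent copies of $\xi$ can be drawn.

Zhou, Gao and Goldfarb (2017) proposed stochastic quasi-Newton methods for self-concordant instances of (1). Their analysis uses a uniform law of large numbers. It requires batches of order $\epsilon^{-2}$, with constants exponential in $n$, and it assumes that every empirical objective is standard self-concordant. They asked whether less sampling suffices, how to choose the batch sizes, and whether self-concordance can be relaxed.

These questions have a natural benchmark. Let $G$ be the Hessian of $F$ and $\Sigma$ the gradient covariance, both at the minimizer. With $N$ samples, the best asymptotic excess risk is $\operatorname{tr}(G^{-1}\Sigma)/(2N)$ (see Duchi & Ruan, 2021). Newton's method can attain it regardless of conditioning. We ask whether gradients alone can do the same, and after how many samples.

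Averaged stochastic gradient descent attains the benchmark asymptotically (Polyak & Juditsky, 1992). Finite-sample results are known for it and for variance-reduced methods (Moulines & Bach, 2011; Frostig et al., 2015; Li et al., 2022; Jiang & Pananjady, 2026). Their remainders depend polynomially on conditioning in a norm supplied to the algorithm. Stochastic Newton methods use second derivatives of the losses (Bach & Moulines, 2013; Godichon-Baggioni et al., 2026). Affine-invariant guarantees exist for the exact empirical minimizer (Ostrovskii & Bach, 2021) and for deterministic BFGS (Jin & Mokhtari, 2025). The Online Newton Step (Hazan et al., 2007) uses only gradients, but it needs exp-concave losses with bounded gradients and gives a rate proportional to $n\log N/N$.

We study an iteration of the form
$$x_{k+1}=x_k-d_k,\qquad d_k=\frac{x_0-y_k}{t_k},\qquad y_k\approx\arg\min_x\{F(x)+t_k\langle w_k,x\rangle\}. \tag{2}$$
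Here $w_k$ is a batch subgradient at $x_k$, and $x_0$ is a coarse minimizer of $F$. The direction $d_k$ is a secant of the inverse gradient map, so it approximates $G^{-1}w_k$. As $w_k$ shrinks, the scale $t_k$ grows. The tilted problem in (2) therefore never has to be solved beyond a fixed accuracy. No Hessian approximation is formed.

Under the local assumptions of Section 2, we prove the following.

1. A slightly tilted problem can be solved to fixed accuracy with $\widetilde O(n(1+s^2))$ samples, although $G$ is unknown (Theorem 4.2).
2. The secant method attains the sample bound stated in the abstract (Theorem 5.2).
3. Neither term of that bound can be improved, apart from $\alpha$ and logarithms (Theorem 6.1).

To our knowledge, this is the first bound for a method using one subgradient per sample that combines the sharp statistical constant, an additive term nearly linear in $n$, and polylogarithmic dependence on conditioning.

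Several ingredients have precedents. The closest is the stochastic cutting-plane method of Marsden et al. (2025), which exploits the fact that a cut need only be accurate in the direction of the minimizer. They obtain an $\epsilon^{-2}$ rate for noise that is bounded with high probability in each direction. With only second moments and dimension-free batches, a constant fraction of the cuts may be wrong, and Section 4 develops an update that tolerates this. Localization by convexity is classical in M-estimation (Hjort & Pollard, 1993). Differencing the solutions of perturbed problems appears in Domke (2010) and Kwon et al. (2023). Our last iteration is a version of Le Cam's one-step estimator.

Section 2 gives the assumptions, and Section 3 the probabilistic tools. Section 4 solves the tilted problems. Section 5 proves the main theorem, and Section 6 proves the lower bounds. Section 7 discusses limitations and open questions.

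## 2. Assumptions and Notation

The Euclidean norm is $|\cdot|$. For the matrix $G$ introduced below, we write $\|h\|=(h^TGh)^{1/2}$ and $\|v\|_*=(v^TG^{-1}v)^{1/2}$. The algorithm does not know these two norms. We write $y_-=\max(-y,0)$. The letters $c$ and $C$ denote positive absolute constants.

**Assumptions:**

1. Every $f(\cdot,\xi)$ is finite and convex on an open convex set $\Omega\subseteq\mathbb R^n$, and $F$ is finite there. A query at $x\in\Omega$ returns $g(x,\xi)\in\partial f(x,\xi)$ for a fresh sample $\xi$, where $g$ is a measurable selection. For $x\notin\Omega$, we are told so and given $a\ne0$ with $\langle a,x-u\rangle\ge0$ for all $u\in\Omega$.

2. $F$ has a minimizer $x^*$, and there is $G\succ0$ with the following property. The set $\mathcal D=\{x:\|x-x^*\|\le 1/2\}$ lies in $\Omega$, $F$ is differentiable on it, and
$$\|\nabla F(x)-G(x-x^*)\|_*\le2\|x-x^*\|^2\qquad(x\in\mathcal D). \tag{3}$$

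3. For $x\in\mathcal D$, the covariance $\Sigma(x)$ of $g(x,\xi)$ satisfies
$$\Sigma(x)\preceq s^2G,\qquad \sqrt{\operatorname{tr}(G^{-1}\Sigma(x))}\le\sigma+s\sqrt n\,\|x-x^*\|. \tag{4}$$

4. We know $s$, $\sigma$, and numbers $R,\ell,L$ with $|x^*|\le R$ and $0\prec\ell I\preceq G\preceq LI$. We put $\kappa=L/\ell$.

If $F$ is standard self-concordant on $\mathcal D$, then (3) holds with $G=\nabla^2F(x^*)$. Indeed, put $e=x-x^*$ and integrate the usual bounds $(1-t\|e\|)^2G\preceq\nabla^2F(x^*+te)\preceq(1-t\|e\|)^{-2}G$ (Nesterov & Nemirovski, 1994). The left side of (3) is then at most $\|e\|^2/(1-\|e\|)$. If $M^2F$ is standard self-concordant instead, we apply the results to $M^2f$. This replaces $s^2$ by $M^2s^2$ and leaves $\sigma^2/\epsilon$ unchanged.

The second inequality in (4) always holds with $\sigma=s\sqrt n$. If its left side is $s\sqrt n$-Lipschitz at $x^*$, we may take $\sigma^2=\operatorname{tr}(G^{-1}\Sigma(x^*))$. Both $s$ and $\sigma$ are invariant under linear changes of variables.

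For two examples, let $a$ be a centered Gaussian vector with any nonsingular covariance $S$, and let $y=a^Tx^*+\zeta$ with independent $\zeta\sim N(0,1)$.

- For the loss $\frac12(a^Tx-y)^2$, we have $G=S$ and $\Sigma(x)\preceq(1+3\|e\|^2)G$. We may take $s=2$ and $\sigma^2=n$.
- For the nonsmooth loss $|a^Tx-y|$, we have $F(x)=\sqrt{2/\pi}\,(1+e^TSe)^{1/2}$ and $\Sigma(x)\preceq S$. We may take $s^2=\sqrt{\pi/2}$ and $\sigma^2=ns^2$.

The mean of a subgradient is a subgradient of $F$, so $\mathbb Eg(x,\xi)=\nabla F(x)$ on $\mathcal D$. Integrating (3) gives
$$F(x)-F(x^*)\le\tfrac12\|e\|^2+\tfrac23\|e\|^3\qquad(x\in\mathcal D). \tag{5}$$
We write $\bar g_b(x)$ for the mean of $b$ fresh subgradients at $x$.

## 3. Stochastic Framework

We first record two consequences of log-concavity. Recall that linear images of log-concave distributions are log-concave.

**Lemma 3.1.** *There are absolute constants $c_1\in(0,1)$ and $C_1$ such that every real log-concave random variable $Y$ with $\mathbb EY=0$ has the following properties.*

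1. *If $\mathbb E|Y|\le1$ and $0\le t\le c_1$, then $\mathbb Ee^{tY}\le e^{C_1t^2}$.*
2. *If $\mathbb E|Y|\ge1$, then $\mathbb P(Y\le-1/4)\ge c_1$.*

*Proof.* For nonzero $Y$, Borell's (1974) lemma gives $\mathbb P(|Y|\ge t\,\mathbb E|Y|)\le Ce^{-ct}$. The first claim follows from this and $e^{z}\le1+z+z^2e^{|z|}$. For the second, rescale so that $\mathbb E|Y|=1$. Then $\mathbb EY_-=1/2$ and $\mathbb EY_-^2\le C$, and the Paley–Zygmund inequality applies. □

We fix an absolute constant $\lambda\in(0,c_1/2]$ with $2C_1\lambda^2\le c_1/48$, and put $\gamma=\lambda/2$ and $c_2=c_1/48$. For an accuracy parameter $\rho>0$, the *inner batch size* is
$$b=1+\left\lceil s^2/(\gamma\rho)^2\right\rceil. \tag{6}$$
It does not depend on $n$.

The next lemma takes the place of a uniform law. It controls one direction at an arbitrary point of $\Omega$, using only the assumptions on $\mathcal D$.

**Lemma 3.2.** *Let $0<\rho\le r\le10^{-3}$, $\|v\|_*^2\le\rho$, and $z=x^*-G^{-1}v$. Suppose that $\|u-z\|\le r$, $x\in\Omega$, and $\|x-u\|\ge12r$. Then*
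$$\langle\bar g_b(x)+v,\,x-u\rangle\ge\|x-u\|\,(6r-|\eta|),$$
*where $\eta$ is a random variable with $\mathbb E\eta^2\le\gamma^2\rho^2$.*

*Proof.* Put $h=(x-u)/\|x-u\|$ and $p=u+12rh$. The point $p$ lies between $u$ and $x$, and $\|p-x^*\|\le\sqrt\rho+13r\le1/2$. By (3), $\nabla F(p)+v=G(p-z)+\Delta$, where
$$\|\Delta\|_*\le2(\sqrt\rho+13r)^2\le4\rho+676r^2\le5r.$$
Since $\langle G(p-z),h\rangle\ge11r$, we obtain $\langle\nabla F(p)+v,h\rangle\ge6r$.

For the analysis only, evaluate the same $b$ samples at $p$. Subgradients of a convex function are monotone, so $\langle\bar g_b(x),h\rangle\ge\langle\bar g_b(p),h\rangle$. Take $\eta=\langle\bar g_b(p)-\nabla F(p),h\rangle$. By (4), its second moment is at most $s^2/b\le\gamma^2\rho^2$. □

We also use medians of an odd number $q$ of independent copies of a real variable $X$. If a half-line has probability at most $1/4$, Hoeffding's inequality shows that the median falls in it with probability at most $e^{-q/8}$. Call a number $\nu$ *central* for $X$ if $\mathbb P(X\le\nu)\ge1/4$ and $\mathbb P(X\ge\nu)\ge1/4$. The non-central numbers form two such half-lines. Hence the median is central with probability at least $1-2e^{-q/8}$.

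## 4. Tilted Problems and Adaptive Cuts

We now approximate $z=x^*-G^{-1}v$, which is close to the minimizer of $F+\langle v,\cdot\rangle$. As in the center-of-gravity method, we keep a log-concave density $\pi$ and query its mean $x$.

A noisy cut may point the wrong way, and then it may reduce the density near $z$ by an arbitrarily large factor. We compensate with a small linear reward from the shorter gradients. The long gradients remove a constant fraction of the mass. The short ones repay, in expectation, the damage done near $z$. Length is measured by the norm
$$|w|_\pi=\mathbb E_{u\sim\pi}|\langle w,x-u\rangle|.$$
Put $R'=R+\ell^{-1/2}$ and $T=\lceil4c_2^{-1}n\log(R'\sqrt L/\rho)\rceil$.

---

**Algorithm 1** LOCATE$(v)$, with parameters $\rho$ and odd $q\ge3$

*Cutting stage.* Perform $q$ independent runs. Each starts from the uniform density $\pi$ on $\{|u|\le R'\}$ and repeats the following $T$ times.

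1. Let $x$ be the mean of $\pi$.
2. If $x\notin\Omega$, condition $\pi$ on the separating half-space and skip steps 3 and 4.
3. Add $x$ to the candidate list. Let $\nu$ be the median of $q$ independent copies of $|\bar g_b(x)+v|_\pi$.
4. If $\nu>0$, draw a fresh $w=\bar g_b(x)+v$, put $y(u)=\langle w,x-u\rangle/\nu$, and update
$$\pi(u)\leftarrow Z^{-1}\pi(u)\exp\big(\lambda\mathbf 1\{|w|_\pi\le\nu\}\,y(u)-y(u)_-\big), \tag{7}$$
where $Z$ normalizes the density.

*Selection stage.* Suppose candidate $x$ is listed before $x'$. We say that $x'$ *beats* $x$ if the median of $q$ independent copies of
$$\big\langle\bar g_b\big(\tfrac{x+x'}2\big)+v,\;x-x'\big\rangle$$
is positive. Otherwise $x$ beats $x'$.

For at most $q$ rounds, choose a uniformly random pivot from the list and keep only the candidates that beat it. Stop when the list is empty. Return the last pivot, or $0$ if there were no candidates.

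---

The exponent in (7) is concave in $u$, so $\pi$ remains log-concave. The selection stage is the quick-select rule for imprecise comparisons studied by Acharya et al. (2018).

**Lemma 4.1.** *Let $\rho\le10^{-6}$ and $\|v\|_*^2\le\rho$. With probability at least $3/4-2Te^{-q/8}$, a single run produces a candidate within distance $13\rho$ of $z$.*

*Proof.* Let $U=\{u:\|u-z\|\le\rho\}$. This set lies in $\mathcal D$, and hence in both $\Omega$ and the initial ball. Let $\Psi_k$ be the Kullback–Leibler divergence of the uniform distribution on $U$ from the density after $k$ steps. Then
$$\Psi_k\ge0,\qquad\Psi_0\le n\log(R'\sqrt L/\rho).$$
We show that $\Psi$ decreases in expectation while $x$ is far from $z$.

If $x\notin\Omega$, the cut keeps all of $U$. By Lemma 3.1 it removes mass at least $c_1$, so $\Psi$ decreases by at least $c_1$.

Now suppose that $x\in\Omega$, $\|x-z\|\ge13\rho$, and $\nu$ is central. We condition on the past and on $\nu$. Lemma 3.2 applies with $r=\rho$ to every $u\in U$. It gives $\mathbb P(w=0)\le\gamma^2/36<1/4$, so $\nu>0$. With $A=\{|w|_\pi\le\nu\}$, we have
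$$\Psi_{k+1}-\Psi_k=\log Z-\frac1{\operatorname{vol}U}\int_U\big(\lambda\mathbf 1_A\,y(u)-y(u)_-\big)\,du. \tag{8}$$

For each $u\in U$, Lemma 3.2 gives
$$\lambda\mathbf 1_A\,y(u)-y(u)_-\ge\frac{\|x-u\|}{\nu}\big(6\lambda\rho\mathbf 1_A-2|\eta|\big).$$
The bracket on the right has mean at least $\frac32\lambda\rho-2\gamma\rho\ge0$. Thus the integral in (8) has nonnegative expectation.

For fixed $w$, the variable $y(u)$ with $u\sim\pi$ is log-concave and centered. Its first absolute moment is $|w|_\pi/\nu$. By the Cauchy–Schwarz inequality,
$$Z\le\big(\mathbb E_\pi e^{2\lambda\mathbf 1_Ay}\big)^{1/2}\big(\mathbb E_\pi e^{-2y_-}\big)^{1/2}.$$
Lemma 3.1 bounds the first factor by $e^{2C_1\lambda^2}$. The second factor is at most $1$. When $|w|_\pi\ge\nu$, it is at most $(1-c_1(1-e^{-1/2}))^{1/2}\le e^{-c_1/6}$. Since $\nu$ is central,
$$\mathbb E\log Z\le2C_1\lambda^2-c_1/24\le-c_2.$$

Let $\tau$ be the first step at which $\|x-z\|<13\rho$ or $\nu$ is not central. We have shown that $\Psi_{k\wedge\tau}+c_2(k\wedge\tau)$ is a nonnegative supermartingale. Therefore $\mathbb P(\tau\ge T)\le\Psi_0/(c_2T)\le1/4$. The probability that some median in the run is not central is at most $2Te^{-q/8}$. Outside these two events, the run visits a point within $13\rho$ of $z$. That point lies in $\Omega$, so it is listed. □

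**Theorem 4.2.** *Let Assumptions 1–4 hold, $\rho\le10^{-6}$, and $\|v\|_*^2\le\rho$. Put $K=10^4$. Algorithm 1 uses at most $3q^3Tb$ samples. With probability at least $1-5(qT)^2e^{-q/8}$, its output $y$ satisfies*
$$\|y-(x^*-G^{-1}v)\|\le K\rho. \tag{9}$$

*Proof.* There are at most $M=qT$ candidates. The two stages use at most $q(q+1)T$ and $q^2M$ batches respectively, which gives the sample count.

We may assume that $5M^2e^{-q/8}<1$. Each run then succeeds with probability at least $1/2$, by Lemma 4.1. Except with probability $2^{-q}$, the list contains a point $x^\circ$ within $13\rho$ of $z$.

No pair of candidates is compared twice, so we may regard all comparisons as made in advance. Let $r\in\{13\rho,325\rho\}$. Consider candidates $u,u'$ with $\|u-z\|\le r$ and $\|u'-z\|\ge25r$. Their midpoint is at distance at least $12r$ from $u$. By Lemma 3.2 and Chebyshev's inequality, one batch strictly favors $u$ with probability at least $3/4$. Thus, except with probability $2M^2e^{-q/8}$, the nearer point wins every comparison of this kind.

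In any tournament, a uniformly random pivot is beaten by fewer than half of the candidates on average. The list is therefore nonempty after $q$ rounds with probability at most $M2^{-q}$.

If the list becomes empty, then $x^\circ$ was a pivot or was beaten by one. In either case, some pivot lies within $325\rho$ of $z$. The last pivot either is that pivot or beats it, and so lies within $25\cdot325\rho\le K\rho$ of $z$. The three failure probabilities sum to at most $5M^2e^{-q/8}$. □

## 5. Stochastic Secant Methods

Throughout this section, $0<\theta\le1/4$ and
$$\rho=\Big(\frac{\theta}{8K}\Big)^2,\qquad r=K\rho,\qquad x_0=\mathrm{LOCATE}(0). \tag{10}$$
We call an execution of Algorithm 1 *correct* if its output satisfies (9).

### 5.1. Newton Directions from Subgradients

Algorithm 1 has a fixed absolute error. To turn this into a relative error, we rescale a given vector $w$ until its dual norm is comparable to $\sqrt\rho$. That norm is unknown, but the secant itself measures it.

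---

**Algorithm 2** SECANT$(w)$

If $w=0$, return $0$. Otherwise set $t=\sqrt{\rho\ell}/|w|$ and repeat at most $1+\lceil\log_2\kappa\rceil$ times:

1. Compute $y=\mathrm{LOCATE}(tw)$.
2. If $\langle tw,x_0-y\rangle\ge\rho/8$, return $d=(x_0-y)/t$. Otherwise double $t$.

Return $0$ if the loop ends.

---

**Lemma 5.1.** *Suppose that $\|x_0-x^*\|\le r$. Each call in Algorithm 2 satisfies $\|tw\|_*^2\le\rho$, provided the earlier calls were correct. If all calls are correct, the output satisfies*
$$\|d-G^{-1}w\|\le\theta\|w\|_*.$$

*Proof.* Let $w\ne0$ and write $v=tw$. Initially $\rho/\kappa\le\|v\|_*^2\le\rho$. A correct call with $\|v\|_*^2\le\rho$ gives $\|x_0-y-G^{-1}v\|\le2K\rho$. Hence
$$\big|\langle v,x_0-y\rangle-\|v\|_*^2\big|\le2K\rho^{3/2}=\theta\rho/4\le\rho/16.$$

If the test fails, then $\|v\|_*^2\le\rho/4$, so the doubled vector is again admissible. Each failure multiplies $\|v\|_*^2$ by four, so the test succeeds within the allowed number of calls.

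When it succeeds, $\|v\|_*\ge\sqrt\rho/4$. Thus $\|x_0-y-G^{-1}v\|\le8K\sqrt\rho\,\|v\|_*=\theta\|v\|_*$. Dividing by $t$ proves the claim. □

### 5.2. The Outer Iteration

Given $\alpha,\delta,\epsilon\in(0,1]$, put
$$\Lambda=\log\frac{e\,n\kappa(1+R\sqrt L)}{\alpha\delta\epsilon},\qquad\beta=\frac\alpha{40},\qquad\theta=\frac{\beta^{3/2}}5,\qquad J=\Big\lceil\log_2\frac1{\beta\sqrt\epsilon}\Big\rceil.$$
Let $q$ be the least odd integer above $C_2\Lambda$, where $C_2$ is a sufficiently large absolute constant. The *outer batch sizes* are
$$m_k=\lceil\beta^{J-1-k}m\rceil+\lceil ns^2/\theta^2\rceil+1,\qquad m=\Big(1+\frac\alpha2\Big)\frac{\sigma^2}{2\epsilon}. \tag{11}$$

---

**Algorithm 3** Stochastic secant method

Set $x_0=\mathrm{LOCATE}(0)$. If $x_0\notin\Omega$, stop. For $k=0,\dots,J-1$:

1. Draw $w_k=\bar g_{m_k}(x_k)$ and set $\tilde x=x_k-\mathrm{SECANT}(w_k)$.
2. Accept $\tilde x$ if $\tilde x\in\Omega$ and the median of $q$ independent copies of $\langle\bar g_b(\tilde x),\tilde x-x_0\rangle$ is at most $10r^2$.
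3. Set $x_{k+1}=\tilde x$ if it is accepted, and $x_{k+1}=x_0$ otherwise.

Return $\hat x=x_J$.

---

**Theorem 5.2.** *Under Assumptions 1–4, Algorithm 3 uses at most*
$$N=(1+\alpha)\frac{\sigma^2}{2\epsilon}+C\alpha^{-6}\,n(1+s^2)\,\Lambda^6 \tag{12}$$
*samples, and evaluates one subgradient for each. There is an event $\mathcal E$ such that*
$$\mathbb P(\mathcal E)\ge1-\delta,\qquad\mathbb E\big[(F(\hat x)-F(x^*))\mathbf 1_{\mathcal E}\big]\le\epsilon. \tag{13}$$

*Proof.* We treat the acceptance test, the failure probability, the error recursion, and the sample count in turn.

*The acceptance test.* Suppose that $\|x_0-x^*\|\le r$. Call the test *correct* unless it accepts a point with $\|\tilde x-x^*\|>13r$ or rejects one with $\|\tilde x-x^*\|\le r$.

If $\tilde x\in\Omega$ and $\|\tilde x-x^*\|>13r$, apply Lemma 3.2 with $v=0$ and $u=x_0$. The statistic is at least $60r^2$ whenever $|\eta|\le r$, which has probability at least $3/4$.

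If $\|\tilde x-x^*\|\le r$, then by (3) and (4) the statistic has mean at most $4r^2$ and standard deviation at most $2\gamma\rho r$. It is at most $10r^2$ with probability at least $3/4$.

The test is therefore correct with probability at least $1-e^{-q/8}$. Writing $e_k=x_k-x^*$, a correct test gives
$$\|e_{k+1}\|\le\min\{\|\tilde x-x^*\|,\,13r\}. \tag{14}$$

*The failure probability.* Define an auxiliary process that follows Algorithm 3 but repairs its mistakes. An incorrect output of Algorithm 1 is replaced by $x^*-G^{-1}v$, and an incorrect test is reversed. By Lemma 5.1, every call in this process meets the hypothesis of Theorem 4.2.

There are $O(\Lambda^2)$ calls and $O(\Lambda)$ tests, and $T=O(n\Lambda)$. The probability of any repair is thus at most $C\Lambda^2(qT)^2e^{-q/8}$, which is at most $\delta$ when $C_2$ is large. Let $\mathcal E$ be the event that no repair occurs. On $\mathcal E$ the two processes coincide, so it suffices to bound the expected gap of the auxiliary process. Its outer batches are fresh, and we never condition them on $\mathcal E$.

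*The error recursion.* Write $w_k=Ge_k+\Delta_k+\zeta_k$, where $\zeta_k=w_k-\nabla F(x_k)$. By (3) and (14),
$$\|\Delta_k\|_*\le26r\|e_k\|\le\theta\|e_k\|.$$
Lemma 5.1 and (14) give
$$\|e_{k+1}\|\le\|\Delta_k+\zeta_k\|_*+\theta\|w_k\|_*\le(1+\theta)\|\zeta_k\|_*+3\theta\|e_k\|.$$
Let $E_k=(\mathbb E\|e_k\|^2)^{1/2}$. Since $m_k\ge ns^2/\theta^2$, (4) implies $(\mathbb E\|\zeta_k\|_*^2)^{1/2}\le\sigma/\sqrt{m_k}+\theta E_k$. Hence
$$E_{k+1}\le(1+\theta)\frac{\sigma}{\sqrt{m_k}}+5\theta E_k. \tag{15}$$

We have $5\theta=\beta^{3/2}$ and $(5\theta)^JE_0\le2^{-J}\le\beta\sqrt\epsilon$. Unrolling (15) with the batch sizes (11) yields
$$\frac{E_J}{\sqrt{2\epsilon}}\le\frac{1+\beta}{(1-\beta)\sqrt{1+\alpha/2}}+\beta\le(1+3\beta)\Big(1-\frac\alpha6\Big)+\beta\le1-\beta.$$
Since $\|e_J\|\le13r$, (5) now gives
$$\mathbb E[F(x_J)-F(x^*)]\le\tfrac12(1+\beta)E_J^2\le\epsilon.$$

*The sample count.* The outer batches contain at most $m/(1-\beta)+J(ns^2/\theta^2+3)$ samples, and $m/(1-\beta)\le(1+\alpha)\sigma^2/(2\epsilon)$. By (6) and (10), $b=O(\alpha^{-6}(1+s^2))$. Each of the $O(\Lambda^2)$ calls to Algorithm 1 uses $O(n\Lambda^4b)$ samples, and the tests use $Jqb$ in total. This proves (12). □

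The parameters $s$ and $\sigma$ are used only to set batch sizes. For the two examples of Section 2, the leading term in (12) dominates as soon as $\epsilon$ is below an inverse polylogarithm.

## 6. Lower Bounds

We say that a method *solves* a class of problems with $N$ samples if it makes at most $N$ subgradient queries and satisfies (13) on every problem in the class. The method may be randomized and may use unlimited memory and computation.

**Theorem 6.1.** *Consider the problems satisfying Assumptions 1–4 with the parameters given below. Both statements hold even for convex quadratic losses on $\mathbb R^n$.*

1. *Let $0<\sigma^2\le ns^2$, $\ell=L=1$, $R^2=40\epsilon/\alpha$, and $\delta\le\alpha^2/160$. Solving this class requires $N\ge(1-\alpha)\sigma^2/(2\epsilon)$.*
2. *Let $n\ge220$, $\sigma=0$, $\ell=1$, $L=1+16000n^4$, $R^2=40n$, $\epsilon\le1/2$, and $\delta\le1/4$. Solving this class requires $N\ge c\,n(1+s^2)$.*

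Both classes lie in a single class with $\Lambda=O(\log(en/(\alpha\delta\epsilon)))$. Thus the leading constant in (12) is optimal, and the additive term is optimal up to logarithms. The first statement is a standard statistical bound. The second combines random masking with the Wishart argument of Braverman et al. (2020).

*Proof of 1.* Take $f(x,\xi)=\frac12|x-\xi|^2$ with $\xi\sim N(x^*,(\sigma^2/n)I)$. A query reveals exactly one sample $\xi$. Give the coordinates of $x^*$ independent squared-cosine priors on $[-R/\sqrt n,R/\sqrt n]$. Each prior has Fisher information $\pi^2n/R^2$.

The van Trees inequality (Gill & Levit, 1995) bounds the Bayes squared error of a coordinate from below by the reciprocal of the sum of the sample and prior informations. Summing over coordinates gives
$$\sup_{|x^*|\le R}\mathbb E[F(\hat x)-F(x^*)]\ge\frac1{2(N/\sigma^2+\pi^2/R^2)}. \tag{16}$$

If (13) holds, projecting $\hat x$ onto the ball of radius $R$ gives an expected gap of at most $\epsilon+2R^2\delta\le(1+\alpha/2)\epsilon$. Since $\pi^2/R^2\le\alpha/(4\epsilon)$, the claim follows from (16). □

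*Proof of 2.* Let $W=XX^T$, where $X$ is an $n\times d$ standard Gaussian matrix. Define
$$F(x)=\tfrac12x^T(I+800n^2W)x-\sqrt{40n}\,x_{(1)},\qquad f(x,\xi)=\frac\xi pF(x).$$
Here $x_{(1)}$ is the first coordinate, and $\xi$ is Bernoulli with mean $p=1/(1+s^2)$. The covariance is $s^2\nabla F(x)\nabla F(x)^T$, so (4) holds with $\sigma=0$. The problem belongs to the class whenever $\operatorname{tr}W\le20n^2$.

A query at $x$ reveals $Wx$ with probability $p$, and otherwise reveals nothing about $W$. Put $k=\lfloor n/110\rfloor$ and suppose that $N\le k/(20p)$. With probability at least $0.95$, fewer than $k$ queries are informative. Abort the method with output $0$ otherwise, and finally give it $W\hat x$. It has then seen at most $k$ products with $W$.

We compare the transcripts for $d=n-2$ and $d=n+2$. We may take the queries to be $k$ orthonormal vectors. If the first is rotated to the first coordinate vector, Gaussian invariance gives
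$$W=\begin{pmatrix}a^2&a\,y^T\\a\,y&yy^T+W'\end{pmatrix}.$$
Here $a^2\sim\chi^2_d$, $y\sim N(0,I_{n-1})$, and $W'$ is Wishart of order $n-1$ with $d-1$ degrees of freedom. These three are independent. The answer reveals $(a,y)$, and later queries are queries to $W'$. By induction, the law of the transcript depends on $d$ only through independent variables $\chi^2_{d-j+1}$, $j=1,\dots,k$.

The likelihood ratio of $\chi^2_{\nu+2}$ to $\chi^2_\nu$ has second moment $1+2/\nu$, and here $\nu\ge n/2$. Increasing $d$ by two therefore changes the transcript by at most $\frac12(e^{4k/n}-1)^{1/2}$ in total variation. The transcripts for $d=n-2$ and $d=n+2$ are within $0.2$ of each other.

For $d=n+2$, the inverse Wishart mean gives $\mathbb E\operatorname{tr}W^{-1}=n$. By Markov's inequality, the event
$$\hat x^TW\hat x\ge|\hat x|^2/(20n)$$
has probability at least $0.95$. It is determined by the transcript, so it has probability at least $0.75$ for $d=n-2$. On this event, $F(\hat x)\ge20n|\hat x|^2-\sqrt{40n}\,|\hat x|\ge-1/2$.

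For $d=n-2$, the kernel of $W$ is a uniformly random plane. The squared projection of the first coordinate vector onto it has law $\mathrm{Beta}(1,(n-2)/2)$. It is at least $1/(10n)$ with probability at least $0.95$, and then minimizing over the kernel gives $F(x^*)\le-2$. Also, $\operatorname{tr}W\le20n^2$ with probability at least $0.95$.

Altogether, with probability at least $0.6$, the problem is in the class, the method is not aborted, and its gap is at least $3/2$. But (13) bounds the probability of such a gap by $\delta+2\epsilon/3<0.6$. This is a contradiction. □

## 7. Discussion

Under Assumptions 1–4, not knowing the geometry of (1) costs $\widetilde\Theta(n(1+s^2))$ samples in the worst case. This cost is added to the statistical cost and does not multiply it. No regularity is required of the empirical objectives, and the expected loss need only be regular near its minimizer.

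Inequality (16) also bears on the superlinear convergence question of Zhou et al. (2017). Suppose a method has drawn $N_k$ samples after $k$ iterations, and $\sigma>0$. Its worst-case expected gap can decay R-superlinearly only if $N_k^{1/k}\to\infty$. This statement concerns expected error, whereas their theorem concerns almost sure convergence.

Algorithm 3 is not a BFGS method, and we do not propose it as a practical one. Its constants are large. It stores $\widetilde O(n)$ vectors, but it computes means and first absolute moments of $\widetilde O(n)$ log-concave densities. Such integrals can be approximated by sampling (Lovász & Vempala, 2007). We have not analyzed that implementation.

Several questions remain open:

1. Can a method with rank-one or rank-two matrix updates, and $O(n^2)$ work per batch, attain (12)?
2. What is the optimal dependence of the additive term on $\Lambda$ and $\alpha$?
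3. Can the batch sizes be chosen from the data, without knowing $s$, $\sigma$, or the self-concordance scale?
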